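# Hidden Discount Factors Decide Which Preference Models Make RLHF Tractable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning from human feedback (RLHF) when the annotator scores a segment by an arbitrary fixed linear combination of its rewards, its optimal state values, and the luck of its transitions. Partial return and regret are two members of this family. We determine exactly which members allow a near-optimal policy to be learned from polynomially many preferences, given only a policy class that contains an optimal policy. Each model determines a set of complex numbers, its *hidden discount factors*. If one of them lies in the open unit disc, polynomially many labels suffice under arbitrary unknown dynamics. If none does, $\exp(H^{\Omega(1)})$ labels are necessary at horizon $H$, even under known deterministic dynamics. For annotators who give partial weight to start and end state values, we find the minimax number of labels up to logarithms. Finally, when those weights are unknown, one segment length cannot identify an optimal policy, whereas two lengths generically suffice to learn one from polynomially many labels.

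## 1 Introduction

RLHF algorithms usually assume that people compare segments by **partial return**, the sum of their rewards (Christiano et al. 2017). Knox et al. (2022) found that **regret** describes people better. Knox et al. (2023) then asked why algorithms built on the wrong model succeed. They observed that regret-based preferences lead these algorithms to learn the optimal advantage function, which preserves optimal policies when used as reward, whatever the discount factor. They closed by noting that people respond to start state value, end state value, and luck, and that regret does not describe everyone.

Their explanation concerns a single point in a large space of preference models, and it does not say how many labels are needed. This paper asks which points of that space make long-horizon learning possible, and answers the question for every linear model. Section 2 defines the models and their hidden discount factors. Section 3 proves four results.

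- Treating the annotator's scores as reward is correct in all tasks only if one plans with a hidden discount factor (Theorem 3.1).
- **Polynomially many labels suffice if and only if some hidden discount factor has modulus below 1** (Theorem 3.2). This is the main result.
- Suppose the annotator adds $\alpha$ times the end state value to partial return and subtracts $\beta$ times the start state value, and that $\Gamma=(1-\alpha)/(1-\beta)\in[0,1)$. With $K$ actions and policy class $\Pi$, the minimax number of labels for accuracy $\varepsilon$ is
$$\tilde\Theta\Big((H/\varepsilon)^{\max\{2,\ \log K/\log(1/\Gamma)\}}\log|\Pi|\Big)$$
(Theorem 3.3).
- A second segment length removes both the dependence of the exponent on $K$ and the need to know $\alpha$ and $\beta$ (Theorem 3.4).

Section 4 relates these results to earlier work and to fine-tuning language models.

## 2 Preliminaries: Linear preference models

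A **task** is a finite, undiscounted Markov decision process (MDP) with $K\ge2$ actions and episodes $s_0,a_0,\dots,s_H$. Every state is reachable and determines its time step. Rewards and optimal state values lie in $[-1,1]$. The number of states is unrestricted. A policy is optimal if it is optimal from every state.

Along a trajectory, write $V_t=V^*(s_t)$ and $A_t=A^*(s_t,a_t)\in[-3,0]$, where $A^*=Q^*-V^*$. The **luck** of a transition is $\ell_t=r_t+V_{t+1}-Q^*(s_t,a_t)$. It has mean zero given the trajectory up to $a_t$. By definition,
$$r_t=A_t+\ell_t+V_t-V_{t+1}.\tag{1}$$
The loss of a policy, meaning its shortfall in expected return, is therefore
$$\operatorname{loss}(\pi)=-\mathbb E_\pi\sum_{t=0}^{H-1}A_t.\tag{2}$$

### 2.1 Learning from pairwise preferences

**Segments.** Fix a length $L\ge1$. For $t\ge0$, the segment $\sigma_t$ consists of transitions $t-L+1,\dots,t$. Episodes are padded at both ends. For $t<0$ the agent idles, with $r_t=A_t=\ell_t=0$ and $V_t=V_0$. For $t\ge H$ it is in an absorbing state, where all four quantities are zero.

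**Preference models.** A **linear preference model** scores a segment by a fixed real linear combination of its $L$ rewards, $L$ luck terms, and $L+1$ state values. It prefers $\sigma$ to $\sigma'$ with probability $\operatorname{logistic}(\operatorname{score}(\sigma)-\operatorname{score}(\sigma'))$, independently at each query.

**Label complexity.** A learner is given the preference model, $H$, and a finite class $\Pi$ of deterministic policies containing an optimal policy $\pi^*$. It may run episodes, in which it sees no rewards. It may request labels, repeatedly if it wishes, on any two segments it has seen, including the fully absorbing segment. It outputs a policy.

For $0<\varepsilon\le1$ and $b\ge1$, let $N(H,\varepsilon,b)$ be the least worst-case expected number of labels with which a learner attains expected loss at most $\varepsilon$, over all tasks and classes with $\log|\Pi|\le b$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the preference model and $K$. They may change from line to line.

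### 2.2 Hidden discount factors

By Equation 1, the score of $\sigma_t$ can be written as
$$S_t=\sum_{j=0}^{L-1}W_jA_{t-j}+\sum_{j=0}^{L}U_jV_{t+1-j}+\sum_{j=0}^{L-1}\Lambda_j\ell_{t-j}.\tag{3}$$
Define the polynomials $W(x)=\sum_jW_jx^j$ and $U(x)=\sum_jU_jx^j$.

**Definition.** A number $\gamma\in\mathbb C$ is a **hidden discount factor** if $U$ vanishes at $\gamma$ to strictly higher order than $W$ does. The zero polynomial vanishes to infinite order. When $U\ne0$, the hidden discount factors are the poles of $W/U$.

**The three-weight model.** Our running example assigns a segment the score
$$\text{partial return}+\alpha V^*(\text{end})-\beta V^*(\text{start})-\lambda\cdot\text{total luck}.$$
Here $W=1+x+\dots+x^{L-1}$ and $U=(1-\beta)x^L-(1-\alpha)$. We set $\Gamma=(1-\alpha)/(1-\beta)$ if $\beta\ne1$, and $\Gamma=0$ if $\alpha=\beta=1$.

| Score | $U$ | Hidden discount factors |
|---|---|---|
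| Partial return, with any nonzero weighting over time | $(x-1)W$ | $1$ |
| Negated regret ($\alpha=\beta=\lambda=1$) | $0$ | all of $\mathbb C$ |
| Partial return plus end state value | $x^L$ | $0$ |
| Partial return minus start state value | $-1$ | none |
| Three-weight, with $\beta\ne1$ and $\Gamma\neq1$ | $(1-\beta)(x^L-\Gamma)$ | the $L$-th roots of $\Gamma$ |

## 3 Learning from preferences with hidden discount factors

When does a preference model reveal enough about individual decisions to make a long task learnable? Our starting point is an identity for weighted sums of scores. For any real sequence $(k_j)_{j\ge0}$, collecting terms in Equation 3 gives
$$\begin{aligned}\sum_{j\ge0}k_jS_{t+j}=Y_t+\sum_{l\ge0}\Big[&\Big(\sum_iW_ik_{l+i}\Big)A_{t+l}+\Big(\sum_iU_ik_{l+i}\Big)V_{t+l+1}\\&+\Big(\sum_i\Lambda_ik_{l+i}\Big)\ell_{t+l}\Big],\end{aligned}\tag{4}$$
where $Y_t$ depends only on the trajectory up to $s_t$. All these sums are finite because episodes end.

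### 3.1 Using the scores as a reward function

For $\gamma\in[0,1]$, call a policy **$\gamma$-optimal for the scores** if, after every history ending in a state $s_t$, it maximizes the conditional expectation of $\sum_{j\ge0}\gamma^jS_{t+j}$.

**Theorem 3.1** (When mistaking scores for reward is harmless). *The policies that are $\gamma$-optimal for the scores coincide with the optimal policies in every task if and only if $U(\gamma)=0$ and $W(\gamma)>0$.*

The short proof is in Appendix A. Regret has $U=0$, which recovers the observation of Knox et al. (2023) that every discount factor works. A model with $U\neq 0$ admits at most $L$ correct discount factors.

### 3.2 A dichotomy for all linear preference models

**Theorem 3.2** (Tractability is decided by the unit disc). *Fix a linear preference model and $K\ge2$.*

*(a) If the model has a hidden discount factor $\gamma$ with $|\gamma|<1$, then for every $\rho\in(|\gamma|,1)$,*
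$$N(H,\varepsilon,b)\le C_\rho\, b\,(H/\varepsilon)^{\max\{2,\ \log K/\log(1/\rho)\}}.$$
*The number of episodes obeys the same bound.*

*(b) Otherwise, for all sufficiently large $H$,*
$$N(H,1,H)\ge\exp\big(cH^{1/(L+1)}\big).$$
*This holds even if transitions are deterministic and known, any segment may be queried, and the reward function belongs to a known list of size $2^H$.*

The theorem is proven in Appendices B–D. We sketch the two ideas here.

**One hidden discount factor is enough, even a complex one.** Weights $k_j$ built from $\gamma$ cancel every future state value in Equation 4. Apart from history and luck, what remains is $\sum_l\operatorname{Re}(\gamma^l)A_{t+l}$. Some coefficients may be negative, so maximizing this sum can reward later mistakes. We therefore train two policies against each other. One controls the steps with positive coefficients, and its opponent controls those with negative coefficients. Either player can make all of its own terms zero by following $\pi^*$. At equilibrium, the first action must then have zero advantage. The weights decay geometrically, so the game can be stopped after $O(\log(H/\varepsilon))$ steps.

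**Otherwise, mistakes can be hidden from the annotator's scores.** We build tasks in which wrong actions are costly, yet almost all trajectories receive almost identical scores. State values can absorb the effect of a mistake temporarily. The difficulty is that values must return to zero at termination, which could expose when the mistakes occurred. We prevent this by slightly adjusting the costs of later mistakes to cancel the trace of earlier ones. Costs must stay positive, so the adjustments must be small. The absence of poles in the open disc makes small adjustments sufficient.

**End state value must outweigh start state value.** The three-weight model is tractable exactly when $|1-\alpha|<|1-\beta|$ or $\alpha=\beta=1$. For $\alpha,\beta\in[0,1]$, this means $\alpha>\beta$ or $\alpha=\beta=1$. The weights on luck never affect tractability, in any linear model.

**Errors in the scores are amplified only linearly.** If the annotator's scores differ from Equation 3 by at most $\zeta_0\le1$, the loss in part (a) grows by at most $CH\zeta_0$ (Appendix C).

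### 3.3 The label complexity of the three-weight model

**Theorem 3.3** (Minimax number of labels). *Fix a three-weight model with $\Gamma\in[0,1)$, any $\lambda$, and any $L$. Let $d=\max\{2,\log K/\log(1/\Gamma)\}$, with $d=2$ when $\Gamma=0$. For sufficiently large $H$, for $e^{-\sqrt H}\le\varepsilon\le1$, and for $b\ge C\log(H/\varepsilon)$,*
$$\frac{c\,b\,(H/\varepsilon)^d}{\log^{d+1}(H/\varepsilon)}\ \le\ N(H,\varepsilon,b)\ \le\ C\,b\,(H/\varepsilon)^d\log^2(H/\varepsilon).$$

The proof is in Appendix E. The exponent does not depend on segment length. It also reveals a second threshold: an annotator with $0\le\Gamma\le1/\sqrt K$ supports the same rate as a perfect regret annotator. For example, with four actions, the weights $\alpha=0.8$ and $\beta=0.5$ already suffice.

### 3.4 Using two kinds of preferences

**Theorem 3.4** (Two models, or two lengths).

*(a) Suppose the learner can query two known linear models with $WU'\ne W'U$. Then $CKb(H/\varepsilon)^2$ labels suffice, with $C$ independent of $K$.*

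*(b) Suppose a three-weight annotator uses the same unknown weights $\alpha,\beta,\lambda\in[-R,R]$ at lengths 1 and 2, and that $|\alpha-\beta|\ge1/R$ or $\alpha=1$. A learner that is told $R$ but not the weights attains expected loss at most $\varepsilon$ with*
$$C_R\,K\,\big(b+\log(2H/\varepsilon)\big)(H/\varepsilon)^3$$
*expected labels, where $C_R$ depends only on $R$.*

*(c) Fix any single length and two three-weight models with $\beta,\beta'\ne1$ and distinct $\Gamma,\Gamma'\in[0,1)$. There are two tasks, one for each model, with identical transitions and preference probabilities but no common optimal first action.*

The proof is in Appendix F. By part (a), two annotators who are each intractable can together support the same rate as a regret annotator. The first and fourth rows of the table give an example.

### 3.5 Summary

Partial return lies on the boundary of the tractable region, on its intractable side. Adding any weight $\alpha\in(0,1]$ on end state value makes the label complexity polynomial, and the exponent falls to 2 before $\alpha$ reaches 1. An annotator's departure from partial return can thus be what makes learning feasible.

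## 4 Reframing related work on preference models and fine-tuning

**Earlier analyses of preference models.** Knox et al. (2022) study identifiability from unlimited data, and they also consider freely weighting start value, partial return, and end value. Marklund and Van Roy (2024) show that reward can be recovered when the score is partial return plus an arbitrary end state value. Marklund, Infanger, and Van Roy (2025) show that mixing even a little value into reward can cause severe misalignment under the average-reward criterion. Assmus, Zhang, and Ying (2026) estimate policy gradients from scores that end in a reference policy's action value. We know of no earlier characterization of label complexity across a family of these models.

**Known special cases.** The two classical endpoints of Theorem 3.2 are essentially known. Hardness for partial return follows from hiding a reward in a tree (e.g., Krishnamurthy, Agarwal, and Langford 2016). Tractability from single-step advantages is the principle behind AggreVaTe (Ross and Bagnell 2014) and preference-based imitation learning (Sekhari et al. 2023). Our learner collects states as AggreVaTe does.

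For $L=1$ and $\beta=0$, sufficiency in Theorem 3.1 is the shaping identity used by Efroni et al. (2018) and by Cheng, Kolobov, and Swaminathan (2021) to shorten the planning horizon. The form of the exponent in Theorem 3.3 is that of open-loop discounted planning (Bubeck and Munos 2010), where the discount factor is part of the task. Here the task is undiscounted, and the discount factor comes from the annotator. Other borrowed techniques are credited in the appendices.

**Implications for fine-tuning generative models.** As Knox et al. (2023) point out, multi-turn fine-tuning commonly compares single turns and then optimizes with discount factor 0. Within the three-weight model, Theorem 3.1 shows that optimizing exact scores this way is correct in all tasks precisely when $\alpha=1$. The full regret model is not needed. If instead $0<\Gamma\le1$, the correct discount factor is $\Gamma$.

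Theorem 3.4(c) shows that single-turn comparisons cannot in general reveal $\Gamma$. Theorem 3.3 shows that even a known $\Gamma\in(0,1)$ is expensive when there are many actions. Adding comparisons of two-turn segments addresses both problems, by Theorem 3.4(b).

## 5 Conclusion

For linear preference models, the poles of one rational function decide whether a realizable policy class can be learned from polynomially many labels. They also contain every discount factor under which scores can safely be treated as reward.

The results have limits. They count labels and episodes, not computation. They assume a logistic link and an annotator whose values are close to the optimal values. The lower bounds are worst-case, so structured tasks may be much easier. Finally, although the dichotomy covers all linear models, we have determined the exact exponent only for the models in Theorem 3.3.

## References

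- Assmus, Zhang, and Ying (2026). SP3O: Reinforcement learning from segment preferences without reward modeling. arXiv:2608.02951.
- Bubeck and Munos (2010). Open loop optimistic planning. COLT.
- Cheng, Kolobov, and Swaminathan (2021). Heuristic-guided reinforcement learning. NeurIPS.
- Christiano, Leike, Brown, Martic, Legg, and Amodei (2017). Deep reinforcement learning from human preferences. NeurIPS.
- DeGroot (1959). Unbiased sequential estimation for binomial populations. Annals of Mathematical Statistics.
- Efroni, Dalal, Scherrer, and Mannor (2018). Beyond the one-step greedy approach in reinforcement learning. ICML.
- Freund and Schapire (1999). Adaptive game playing using multiplicative weights. Games and Economic Behavior.
- Güntürk (2003). One-bit sigma-delta quantization with exponential accuracy. Communications on Pure and Applied Mathematics.
- Knox, Hatgis-Kessell, Booth, Niekum, Stone, and Allievi (2022). Models of human preference for learning reward functions. arXiv:2206.02231.
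- Knox, Hatgis-Kessell, Adalgeirsson, Booth, Dragan, Stone, and Niekum (2023). Learning optimal advantage from preferences and mistaking it for reward. arXiv:2310.02456.
- Krishnamurthy, Agarwal, and Langford (2016). PAC reinforcement learning with rich observations. NeurIPS.
- Marklund, Infanger, and Van Roy (2025). Misalignment from treating means as ends. arXiv:2507.10995.
- Marklund and Van Roy (2024). Choice between partial trajectories: Disentangling goals from beliefs. arXiv:2410.22690.
- Ross and Bagnell (2014). Reinforcement and imitation learning via interactive no-regret learning. arXiv:1406.5979.
- Sekhari, Sridharan, Sun, and Wu (2023). Contextual bandits and imitation learning with preference-based active queries. NeurIPS.

## Appendix A: Proof of Theorem 3.1

Take $k_j=\gamma^j$ in Equation 4, with $0^0=1$. Given the history, the objective equals
$$Y_t+W(\gamma)\,\mathbb E\sum_{l\ge0}\gamma^lA_{t+l}+U(\gamma)\,\mathbb E\sum_{l\ge0}\gamma^lV_{t+l+1}.$$
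Suppose $U(\gamma)=0$ and $W(\gamma)>0$. The objective is at most $Y_t$, and every optimal policy attains this value. A policy attaining it after every history takes only actions of zero advantage, so it is optimal.

If $W(\gamma)\le0$, take $H=1$ and rewards $0$ and $-1$. The worse action maximizes the objective.

If $W(\gamma)>0$ and $U(\gamma)\ne0$, take $H=2$. The first action selects between reward sequences $(0,0)$ and $(-v-\delta,v)$, where $v=\operatorname{sign}(U(\gamma))/2$. The second choice is suboptimal for $\delta>0$. Its objective exceeds that of the first by $|U(\gamma)|/2-\delta W(\gamma)$, which is positive for small $\delta$. In both examples, any further actions are duplicates. $\square$

## Appendix B: Learning from a decoder

A **decoder with error $\zeta$** is a finite sum $Z_t=\sum_ik_iS_{t+j_i}$, with $j_i\ge0$, such that in every task, on every trajectory, and for all $0\le t<H$,
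$$\Big|Z_t-Y_t-\sum_{l\ge0}m_lA_{t+l}-\sum_{l\ge0}h_l\ell_{t+l}\Big|\le\zeta.\tag{5}$$
Here $m_l$ and $h_l$ are fixed reals, $m_0=1$, and $Y_t$ depends only on the trajectory up to $s_t$. Different terms of $Z_t$ may use different preference models. The decoder's **cost** is
$$\kappa=\sum_i|k_i|K^{\nu(j_i)/2},\qquad \nu(j)=\#\{0\le l\le j:m_l\ne0\}.$$

**Lemma B.1** (A decoder yields a learner). *Using $n$ episodes and at most $Cn$ expected labels, a learner attains expected loss at most $H\big(C\kappa\sqrt{b/n}+2\zeta\big)$. Here $C$ depends only on a bound on the absolute scores.*

*Proof.* **Estimating a score.** We use inverse binomial sampling (DeGroot 1959). Compare a segment of score $S$ with the absorbing segment, whose score is 0, until the label first changes. If the initial run of equal labels has length $T$, set $\hat S=\pm\sum_{i=1}^T1/i$, with the plus sign when the run favors the segment. With $p=\operatorname{logistic}(S)$,
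$$\mathbb E\hat S=\sum_{i\ge1}\frac{p^i-(1-p)^i}{i}=\log\frac p{1-p}=S.$$
Scores are bounded, so $T$ has a uniformly geometric tail. Hence $\mathbb E\hat S^2\le C$, and the expected number of labels is at most $C$.

**The algorithm.** Two exponential-weights learners play against each other (Freund and Schapire 1999). They maintain distributions $p_u,q_u$ on $\Pi$, initially uniform. Let $\bar\pi_u$ be the policy that draws a fresh member of $\Pi$ from $p_u$ at each step. Put $\eta=\sqrt{b/n}/\kappa$. Round $u=1,\dots,n$ proceeds as follows.

1. Draw $t$ uniformly from $\{0,\dots,H-1\}$. Follow $\bar\pi_u$ until $s_t$, then act uniformly at random. In the absorbing state, actions are still drawn but have no effect, and all policies prescribe a fixed default action.
2. Independently draw a term $i$ with probability $\omega_i=|k_i|K^{\nu(j_i)/2}/\kappa$. Obtain an estimate $\hat S$ of its score $S_{t+j_i}$.
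3. A pair $(\pi,\pi')$ *prescribes* $\pi(s_{t+l})$ at offsets with $m_l>0$, and $\pi'(s_{t+l})$ at offsets with $m_l<0$. Set
$$\hat G_u(\pi,\pi')=\frac{k_i\hat S}{\omega_i}\,K^{\nu(j_i)}\,\mathbf 1\{\text{all prescribed actions at offsets }l\le j_i\text{ were taken}\}.$$
Let $\tilde G_u$ be $\hat G_u$ clipped to $[-1/\eta,1/\eta]$.
4. Extend $\tilde G_u$ to distributions by averaging, and update
$$p_{u+1}(\pi)\propto p_u(\pi)e^{\eta\tilde G_u(\pi,q_u)},\qquad q_{u+1}(\pi')\propto q_u(\pi')e^{-\eta\tilde G_u(p_u,\pi')}.$$

The output is $\bar\pi_u$ for a uniformly random round $u$.

**The game controls the loss.** Condition on earlier rounds. Let $G_u(\pi,\pi')$ be the expectation of $Z_t$ when $t$ and the history are drawn as in step 1, prescribed actions are followed, and all other later actions are uniform. Let $y_u=\mathbb EY_t$, which does not depend on the pair.

Luck has mean zero, advantages are nonpositive, and $\pi^*$ has zero advantage everywhere. Equation 5 therefore gives
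$$G_u(\pi^*,\pi')\ge y_u-\zeta,\qquad G_u(\pi,\pi^*)\le y_u+\mathbb EA^*(s_t,\pi(s_t))+\zeta.$$
Average over $\pi\sim p_u$ and $\pi'\sim q_u$. By Equation 2,
$$\operatorname{loss}(\bar\pi_u)/H\le G_u(\pi^*,q_u)-G_u(p_u,\pi^*)+2\zeta.\tag{6}$$

**The players solve the game.** The score $S_{t+j}$ involves no action after offset $j$, so importance weighting gives $\mathbb E\hat G_u=G_u$. The indicator in step 3 has probability $K^{-\nu(j_i)}$. Thus, for every pair,
$$\mathbb E\hat G_u^2\le C\sum_i\frac{k_i^2K^{\nu(j_i)}}{\omega_i}=C\kappa^2.$$
Since $|\tilde G_u-\hat G_u|\le\eta\hat G_u^2$, clipping introduces bias at most $C\eta\kappa^2$.

The standard exponential-weights bound, which follows from $e^x\le1+x+x^2$ for $|x|\le1$, gives
$$\sum_u\big[\tilde G_u(\pi^*,q_u)-\tilde G_u(p_u,q_u)\big]\le\frac b\eta+\eta\sum_u\sum_\pi p_u(\pi)\tilde G_u(\pi,q_u)^2.$$
The symmetric bound holds for $\sum_u[\tilde G_u(p_u,q_u)-\tilde G_u(p_u,\pi^*)]$. Add the two, take expectations, apply Jensen's inequality to the squares, and account for the bias. This yields
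$$\frac1n\sum_u\mathbb E\big[G_u(\pi^*,q_u)-G_u(p_u,\pi^*)\big]\le\frac{2b}{\eta n}+C\eta\kappa^2\le C\kappa\sqrt{b/n}.$$
Equation 6 completes the proof. $\square$

In particular, a decoder with error at most $\varepsilon/(4H)$ gives
$$N(H,\varepsilon,b)\le C(1+\kappa^2)\,b\,(H/\varepsilon)^2.\tag{7}$$

## Appendix C: Proof of Theorem 3.2(a)

We may assume $\rho\ge K^{-1/2}$, since raising $\rho$ to that value leaves the claimed exponent unchanged. Let $q$ be the order to which $W$ vanishes at $\gamma$. It is finite, and $U$ vanishes there to higher order. Define
$$k_j=\operatorname{Re}\left[\frac{1}{W^{(q)}(\gamma)}\,\frac{d^q}{dx^q}x^j\Big|_{x=\gamma}\right].$$
For any real polynomial $F$ and any $l\ge0$,
$$\sum_iF_ik_{l+i}=\operatorname{Re}\frac{(x^lF)^{(q)}(\gamma)}{W^{(q)}(\gamma)}.$$
By the Leibniz rule, this is $0$ for $F=U$ and $\operatorname{Re}\gamma^l$ for $F=W$. Equation 4 thus has the form of Equation 5, with $m_l=\operatorname{Re}\gamma^l$ and no error.

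Because $|\gamma|<\rho$, the sum $\sum_j|k_j|\rho^{-j}$ is finite. Keeping only the terms $j\le D$ gives a decoder with error at most $C_\rho\rho^D$ and cost
$$\kappa\le\sum_{j\le D}|k_j|K^{(j+1)/2}\le C_\rho(\rho\sqrt K)^D.$$
Choose the least $D\ge0$ for which this error bound is at most $\varepsilon/(4H)$. Then $\rho^{-D}$ is within a constant factor of $H/\varepsilon$. Equation 7 gives
$$N\le C_\rho\, bK^D\le C_\rho\, b\,(H/\varepsilon)^{\log K/\log(1/\rho)}.\qquad\square$$

If every score is perturbed by at most $\zeta_0\le1$, the mean of $\hat S$ changes by at most $2\zeta_0$. This adds at most $2\zeta_0\sum_j|k_j|\le C\zeta_0$ to the decoder's error, which proves the robustness claim in Section 3.2.

## Appendix D: Proof of Theorem 3.2(b)

The construction adapts noise shaping from sigma-delta quantization (e.g., Güntürk 2003). Norms of polynomials are norms of their coefficient sequences. For a sequence $y$ that vanishes at negative indices, write $(Fy)_t=\sum_jF_jy_{t-j}$. Let $\mu=\lfloor H^{1/(L+1)}\rfloor$.

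**Step 1: a multiple of the denominator that is close to 1.** If $W=0$, put $\bar W=0$ and $\bar U=1$. Otherwise the hypothesis forces $U\ne0$, and we write $W/U=\bar W/\bar U$ in lowest terms over the reals. In both cases $W\bar U=U\bar W$, and we may normalize so that
$$\bar U(x)=\prod_{i=1}^{L'}(1-x/z_i),\qquad L'\le L,\quad|z_i|\ge1.$$
Define
$$F_i=\frac1\mu\sum_{j=1}^{\mu}(x/z_i)^j,\qquad R_i=\sum_{j=0}^{\mu-1}\Big(1-\frac j\mu\Big)(x/z_i)^j.$$
Direct multiplication gives $1-F_i=(1-x/z_i)R_i$. Set
$$P=\prod_i(1-F_i),\qquad G=\bar W\prod_iR_i.$$
Both polynomials are real, because nonreal roots occur in conjugate pairs. Both have degree at most $L\mu$, and
$$P(0)=1,\qquad WP=UG,\qquad\|G\|_1\le C\mu^L,\qquad\|P-1\|_2\le2^L\mu^{-1/2}.\tag{8}$$
For the last bound, note that $\|F_i\|_1\le1$ and $\|F_i\|_2\le\mu^{-1/2}$. By Young's inequality, each of the fewer than $2^L$ products in the expansion of $P-1$ has 2-norm at most $\mu^{-1/2}$.

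**Step 2: the tasks.** Actions are $\pm1$, and any further actions duplicate $-1$. A state records all previous actions. For a secret $\theta\in\{\pm1\}^H$, let $\xi_t=-a_t\theta_t$. Thus $\xi_t=1$ marks a mistake. Put
$$\phi_t=\exp\big(-\max\{0,t-H/2\}/\mu\big).$$
For $0\le t<H$, define recursively
$$\psi_t=\operatorname{clip}_{[\phi_t/2,\ 3\phi_t/2]}\Big(\phi_t+\sum_{j\ge1}P_je_{t-j}\Big),\qquad e_t=\xi_t\psi_t,\qquad \chi_t=\psi_t+e_t.$$
These sequences are zero at negative indices. The cost $\chi_t$ is $0$ when $a_t=\theta_t$, and is $2\psi_t\ge\phi_t$ otherwise.

Let $\delta=c_0\mu^{-L}$. Define
$$v_t=\delta(Ge)_{t-1}\ \ (t<H),\qquad v_H=0,\qquad r_t=-\delta \chi_t+v_t-v_{t+1}.$$
Given $\theta$, the number $v_t$ is a function of $s_t$. Since $|e_t|\le3/2$, Equation 8 lets us choose the constant $c_0$ so that $|v_t|\le1/4$ and $\delta \chi_t\le1/2$. Then $|r_t|\le1$.

Moreover, $r_t+v_{t+1}-v_t=-\delta \chi_t\le0$, with equality when $a_t=\theta_t$. So $v$ solves the Bellman optimality equation, and
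$$V_t=v_t,\qquad A_t=-\delta \chi_t,\qquad\ell_t=0.$$
The policy that plays $\theta_t$ at time $t$ is optimal in every state. Let $\Pi$ consist of these $2^H$ policies.

**Step 3: without clipping, scores reveal almost nothing.** Suppose $t\le H-2$ and the clip is inactive at all steps up to $t$. Then $\chi=\phi+Pe$ up to time $t$. By Equations 3 and 8,
$$S_t=-\delta(W\phi)_t-\delta(WPe)_t+\delta(UGe)_t=-\delta(W\phi)_t.$$
This value depends on neither the actions nor $\theta$.

Now suppose $t\ge H-1$. Whether or not clipping occurs, $S_t$ is a linear combination of terms $\chi_u$ and $e_u$ with $H-L-1-L\mu\le u<H$. The absolute values of its coefficients sum to at most $C$. For these indices, $\phi_u\le Ce^{-H/(2\mu)}$. Since $\mu^2\le H$, we get $|S_t|\le Ce^{-\mu/2}$.

Define **reference scores** by $S_t^0=-\delta(W\phi)_t$ for $t\le H-2$, and $S_t^0=0$ afterwards.

**Step 4: clipping is rare.** Fix an action sequence and draw $\theta$ uniformly. The $\xi_t$ are independent uniform signs, and $\psi_t$ depends only on earlier signs. Thus $(e_t)$ is a martingale difference sequence. For $1\le j\le L\mu$, we have $|e_{t-j}|\le\frac32\exp(L)\,\phi_t$. Azuma's inequality and Equation 8 give
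$$\Pr\Big(\Big|\sum_{j\ge1}P_je_{t-j}\Big|>\phi_t/2\Big)\le2\exp\Big(-\frac{\mu}{18\exp(2L)\,4^L}\Big).$$
Take a union bound over $t$ and apply Step 3. For any fixed pair of segments, the true and reference preference probabilities differ, in expected absolute value over $\theta$, by at most
$$4He^{-c\mu}+Ce^{-\mu/2}\le e^{-c_1\mu}$$
for some constant $c_1>0$ and all large $H$.

**Step 5: the learner cannot find the secret.** Suppose a learner uses at most $N\le e^{c_1\mu}/64$ expected labels. Stop it, with a fixed output, before it exceeds $8N$ labels. By Markov's inequality, this changes its output with probability at most $1/8$.

Run the stopped learner against the reference scores. Transitions and $\Pi$ do not depend on $\theta$, so this entire run is independent of $\theta$. Couple it to the true run by using the same internal randomness and the same uniform variables to generate labels. Applying Step 4 to each query of the reference run, the two runs diverge with probability at most $8Ne^{-c_1\mu}\le1/8$.

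The reference output makes mistakes at an expected fraction $1/2$ of the steps $t\le H/2$. The original learner's output therefore makes mistakes at an expected fraction of at least $1/4$ of them. Each such mistake costs at least $\delta$. By Equation 2, the expected loss is at least
$$\delta H/8\ge c_0\mu/8,$$
which exceeds 1 for large $H$. This holds on average over $\theta$, and hence for some $\theta$. $\square$

## Appendix E: Proof of Theorem 3.3

### E.1 Upper bound

Let $m_{iL}=\Gamma^i$ for $i\ge0$, and let $m_l=0$ when $L$ does not divide $l$. Put
$$k_j=\frac{m_j-m_{j+1}}{1-\Gamma}.$$
Then $k_{l+L}=\Gamma k_l$, so
$$\sum_iU_ik_{l+i}=\big[(1-\beta)\Gamma-(1-\alpha)\big]k_l=0,\qquad\sum_iW_ik_{l+i}=\frac{m_l-m_{l+L}}{1-\Gamma}=m_l.$$
If $\Gamma=0$, this is an exact decoder of cost $\sqrt K$, and Equation 7 applies.

Otherwise, keep the terms $j\le DL$. The error is at most $C\Gamma^D$. Since $\nu(j)=\lfloor j/L\rfloor+1$,
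$$\kappa\le C\sum_{i=0}^D(\Gamma\sqrt K)^i\le C(D+1)\max\{1,(\Gamma\sqrt K)^D\}.$$
Choose the least $D$ for which the error bound is at most $\varepsilon/(4H)$. Equation 7 gives
$$N\le Cb(D+1)^2\max\{(H/\varepsilon)^2,K^D\}\le Cb(H/\varepsilon)^d\log^2(H/\varepsilon).$$

### E.2 Prescribing the scores

**Lemma E.1.** *Fix a three-weight model with $\beta\ne1$ and $\Gamma\in[0,1)$. There is a constant $\delta_0>0$ with the following property. Take deterministic dynamics with $H'\le H/L$ steps and a function $g(s,a)$ with $|g|\le\delta_0$. Let $F$ be the optimal $\Gamma$-discounted value function of $g$. Then inserting idle steps yields a task of horizon $H$ in which:*

- *each segment contains at most one original transition, and its score is the value of $g$ there, or 0 if it contains none;*
- *each original transition $(s,a,s')$ has advantage $g(s,a)+\Gamma F(s')-F(s)$.*

*Proof.* Put $V=F/(1-\beta)$ and $r=g(s,a)+\beta V(s)-\alpha V(s')$. Both lie in $[-1,1]$ for small $\delta_0$. We have
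$$r+V(s')-V(s)=g(s,a)+\Gamma F(s')-F(s),$$
whose maximum over $a$ is 0. Hence $V=V^*$.

Follow each original transition by $L-1$ steps with zero reward in which actions have no effect. Add more such steps at the end to reach horizon $H$. Values are constant across these steps. A segment containing $(s,a,s')$ therefore has score $r+\alpha V(s')-\beta V(s)=g(s,a)$. All other segments come after the last original transition, where rewards and values are zero. $\square$

### E.3 Lower bound

**The tasks.** Let $H'=\lfloor H/L\rfloor$. Take parameters $M\ge1$, $1\le D\le H'$, and $0<\delta\le\delta_0$. The start state selects one of $M$ copies uniformly. Copy $i$ has an independent uniform secret word $\theta_i\in\{1,\dots,K\}^D$.

An episode consists of $B=\lfloor H'/D\rfloor$ blocks of $D$ steps. The state records the copy, the block, and the actions taken so far in that block. Set $g=\delta$ on the last transition of a block if its actions spell $\theta_i$, and $g=0$ otherwise. Apply Lemma E.1.

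If $\alpha=\beta=1$, we use only $D=1$, take $\delta_0=1$, and set $r=g-\delta$ on original transitions. Then $V^*=0$, and their scores are $g$ shifted by the known constant $-\delta$.

The first deviation from $\theta_i$ within a block, at position $j\in\{0,\dots,D-1\}$, has advantage $-\delta\Gamma^{D-1-j}$. All other actions have advantage 0. So each misspelled block costs at least $\delta\Gamma^{D-1}$. The policies that repeat one fixed word in each copy form a class containing an optimal policy, with $\log|\Pi|=MD\log K$.

**Claim.** *A learner using at most $N\le MK^D/(64\delta^2)$ expected labels has expected loss at least $B\delta\Gamma^{D-1}/4$.*

Let $f_i\in[0,1]$ be the expected fraction of blocks that the output policy spells correctly in copy $i$. Let $n_i$ count queried segments whose original transition lies in copy $i$, with multiplicity. Put $n_0=16N/M$. Since $\sum_i\mathbb En_i\le2N$, the average over $i$ of $\Pr(n_i>n_0)$ is at most $1/8$.

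Fix $i$ and the other secrets. Stop the learner before $n_i$ exceeds $n_0$, and set $f_i=0$ on runs that produce no output. Compare this run with a reference run whose labels are generated with $g$ replaced by $0$ in copy $i$. The reference run is independent of $\theta_i$, so in it $\mathbb Ef_i\le K^{-D}\le1/2$.

A query's logit differs between the two runs only if one of its segments completes $\theta_i$ in copy $i$, and then by at most $\delta$. Bernoulli distributions whose logits differ by at most $\delta$ have KL divergence at most $\delta^2/8$. Each segment completes at most one word. By the chain rule, the divergence of the reference law from the true law, averaged over $\theta_i$, is at most $\delta^2n_0/(8K^D)$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most
$$\sqrt{\delta^2n_0/(16K^D)}\le1/8.$$
For the original learner, the average of $\mathbb Ef_i$ is thus at most $1/8+1/2+1/8=3/4$. This proves the claim.

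**The case $d=2$.** Take $D=1$, $\delta=5\varepsilon/H'$, and $M=\lfloor b/\log K\rfloor$. For large $H$ we have $\delta\le\delta_0$. The loss in the claim exceeds $\varepsilon$, so $N\ge cb(H/\varepsilon)^2$.

**The case $d>2$.** Write $x=H/\varepsilon$. Take
$$\delta=\delta_0,\qquad D=\Big\lfloor\frac{\log(x/(C_1\log x))}{\log(1/\Gamma)}\Big\rfloor,\qquad M=\Big\lfloor\frac b{D\log K}\Big\rfloor,$$
where $C_1\ge1$ is a constant. The hypotheses ensure $1\le D\le H'$ and $M\ge1$. Also,
$$B\ge \frac{H}{4LD},\qquad D\le\frac{\log x}{\log(1/\Gamma)},\qquad\Gamma^D\ge \frac{C_1\log x}{x}.$$
The loss in the claim is therefore at least $C_1\delta_0\log(1/\Gamma)\,\varepsilon/(16L)$, which exceeds $\varepsilon$ for large enough $C_1$. Hence
$$N\ge cMK^D\ge \frac{c\,b\,x^d}{\log^{d+1}x}.\qquad\square$$

## Appendix F: Proof of Theorem 3.4

**Part (a).** Extend Equation 3 to negative $t$, and let $X=U'W-UW'\ne0$. State values cancel in the combination
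$$T_t=\sum_jU'_jS_{t-j}-\sum_jU_jS'_{t-j}=\sum_jX_jA_{t-j}+\text{a fixed linear combination of luck terms}.$$
Let $X_q$ be the nonzero coefficient of lowest degree. Then $T_{t+q}/X_q$ equals $A_t$ plus earlier advantages and luck terms. Scores with index below $t$ depend only on the trajectory up to $s_t$, so they can be moved into $Y_t$.

This leaves an exact decoder with $m_l=0$ for all $l\ge1$. Its cost is at most $C\sqrt K$, with $C$ independent of $K$. Equation 7 gives the result.

**Part (b).** Let $S^{(1)}$ and $S^{(2)}$ be the scores at lengths 1 and 2. Direct substitution gives
$$E_t:=S^{(1)}_t+S^{(1)}_{t+1}-S^{(2)}_{t+1}=(\alpha-\beta)V_{t+1},\tag{9}$$
$$S^{(2)}_{t+1}-S^{(1)}_{t+1}=r_t-\lambda\ell_t+\beta(V_{t+1}-V_t).\tag{10}$$
Put $z^*=(1-\alpha)/(\alpha-\beta)$, or $z^*=0$ if $\alpha=1$. Then $|z^*|\le R(R+1)$, and Equation 9 implies
$$S^{(1)}_t+z^*E_t=(1-\beta)V_t+A_t+(1-\lambda)\ell_t.$$
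So for $|z|\le R(R+1)$, the sum $S^{(1)}_t+zE_t$ is a decoder with error at most $2R|z-z^*|$ and cost at most $C_R\sqrt K$.

Run the algorithm of Lemma B.1 for each $z$ on an evenly spaced grid of $O_R(H/\varepsilon)$ points, with $O_R(Kb(H/\varepsilon)^2)$ episodes per point. The algorithm uses only the coefficients $k_i$, the offsets $j_i$, and the signs of the $m_l$, so it does not need the unknown weights. With suitable constants, the candidate policy from the grid point nearest $z^*$ has expected loss at most $\varepsilon/2$.

It remains to choose among the candidates. Run a candidate, draw $t$ uniformly, and estimate $H$ times the left side of Equation 10 with the score estimator of Appendix B. The estimate has variance at most $C_RH^2$. Its mean is the candidate's expected return minus $\beta\,\mathbb EV_0$, and this offset is the same for all candidates.

Using the median of means with $O_R((H/\varepsilon)^2\log(2H/\varepsilon))$ samples per candidate, all estimates are within $\varepsilon/8$ of their means, except with probability $\varepsilon/(12H)$. Output the candidate with the highest estimate. Every loss is at most $3H$, so the expected loss is at most $\varepsilon/2+\varepsilon/4+\varepsilon/4=\varepsilon$. Summing the labels over the grid gives the stated bound.

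**Part (c).** Take two-step dynamics in which the first action chooses between two branches. Along them, let $g$ take the values $\big(\delta(\Gamma+\Gamma')/2,\ 0\big)$ and $(0,\delta)$, for small $\delta>0$. Apply Lemma E.1 once for each model.

The two tasks have the same transitions and the same scores. The model with the smaller of $\Gamma,\Gamma'$ makes only the first branch optimal. The other model makes only the second branch optimal. $\square$
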